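# Linear Counting Width and Non-Locality of Approximate Rank over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every prime $p$, we construct pairs of $n$-vertex graphs of bounded degree that agree on all sentences of counting logic with $\Omega(n)$ variables, although the ranks of their adjacency matrices over $\mathbb F_p$ differ by $\Omega(n)$. The degree bound and the constants depend on $p$. Rank is therefore a polynomial-time quantity, stable under small changes to the input, that symmetric algorithms cannot even approximate. This applies to fixed-point logic with counting, and to sublinear levels of the Lasserre hierarchy of any 0–1 program definable in that logic.

As a consequence, the normalized rank modulo $p$ need not converge along a Benjamini–Schramm convergent sequence of bounded-degree graphs, in contrast with the rank over $\mathbb Q$. The main step is a construction of low-density parity-check codes of rate at least $1/12$, over a fixed field of characteristic $p$, whose coordinatewise squares have linear distance.

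## 1 Introduction

Many algorithms respect the symmetries of their input, and can for that reason be expressed in fixed-point logic with counting (FPC). Dawar and Wang [DW16] showed that semidefinite programming is among them. They introduced *counting width*, the number of variables needed to define a problem in counting logic, and used it to bound from below the number of Lasserre levels needed to solve finite-valued constraint problems exactly. They proposed extending the measure to the separation of high values from low values. They also suggested that approximation algorithms face a "symmetry barrier", which algorithms that break symmetry might pass.

Lower bounds for such separations have since been proved, beginning with Atserias and Dawar [AD19]. They concern problems such as Max-3XOR and vertex cover, which are also NP-hard to approximate. Gaussian elimination does recognize satisfiable XOR systems, but it loses this advantage when a small fraction of the equations is corrupted. In fact, by Raghavendra's theorem [Rag08] and the recently announced proof of the Unique Games Conjecture [OAI26], semidefinite programming gives essentially the best approximation ratio for every Max-CSP, unless P = NP. A barrier that is due to symmetry alone calls for a different kind of example: a quantity that is easy to compute and insensitive to noise, yet cannot be approximated symmetrically.

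We show that the rank of a sparse matrix over a finite field is such a quantity. It is the optimum of a matroid optimization problem, and changing one entry changes it by at most one. Its exact value is known to be undefinable in FPC [CFI92, ABD09]. Those constructions give instances of size $O(k)$ whose ranks differ by a constant and which $k$ variables cannot distinguish. Disjoint copies then give a gap of order $n/k$, which is negligible as $k$ grows. We obtain a linear gap against a linear number of variables, at bounded degree.

This also answers a question about graph limits. Over $\mathbb Q$, the normalized rank of a bounded-degree graph is determined, to any accuracy, by the statistics of its balls of bounded radius. This is the graph form of Lück's approximation theorem [Lüc94, Ele10]. The same holds over finite fields for hyperfinite graphs (see [NS13]). Whether it holds modulo $p$ for all bounded-degree graphs has, to our knowledge, remained open; see [Abé10], and [Jai19] for the related conjectures about groups. We show that it fails for every prime. We do not settle the conjectures about groups.

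The proof rests on a low-density parity-check (LDPC) code of constant rate whose coordinatewise square has linear distance. Dinur, Liu and Zhang [DLZ23] obtained LDPC codes with a multiplication property by placing Reed–Solomon codes on the coset complexes of Kaufman and Oppenheim [KO18]. Multiplication requires local rate at most $1/2$, and there counting constraints gives no bound on the global rate. Gulshen and Kaufman [GK25] used self-dual Reed–Muller codes on such complexes to construct quantum codes.

We keep the complexes and change the local code. As in the lifted codes of Guo, Kopparty and Sudan [GKS13], we select monomials by the base-$p$ digits of their exponents. The new idea is to make this selection with a *noise-sensitive* monotone function. The constraints imposed by two non-commuting subgroups then behave almost independently, and this forces a positive global rate.

Section 2 gives the background and Section 3 states the results. Sections 4 and 5 construct the local and the global code. Section 6 turns the code into a pair of graphs.

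## 2 Background

**Notation.** Throughout, $p$ is a fixed prime, and implied constants may depend on it. For a graph $G$, we write $\operatorname{rk}_p(G)$ for the rank of its adjacency matrix over $\mathbb F_p$. For vectors $u,v$ with the same index set, $uv$ is their coordinatewise product and $\langle u,v\rangle=\sum_i u_iv_i$. The *weight* $|u|$ is the number of non-zero coordinates. The *square* of a linear code $\mathcal C$ is the span of $\{uv : u,v\in\mathcal C\}$. A family of codes is *LDPC* if it is defined by checks of bounded weight, with each coordinate in a bounded number of checks.

### 2.1 Logic

We write $G\equiv_k H$ if $G$ and $H$ satisfy the same sentences of first-order logic with counting quantifiers and $k$ variables. If $G\equiv_k H$ and both have $n$ vertices, then a class containing exactly one of them has counting width greater than $k$ at size $n$.

This equivalence is characterized by Hella's game with $k$ pairs of pebbles [Hel96]. In each round, Spoiler lifts a pair, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $f(v)$. We have $G\equiv_k H$ if, and only if, Duplicator can ensure forever that the pebbled pairs form a partial isomorphism.

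Every FPC formula is invariant under $\equiv_k$ for some fixed $k$. A fixed FPC-interpretation takes $\equiv_k$-equivalent structures to $\equiv_{\Omega(k)}$-equivalent ones. We also use two facts about semidefinite programs.

- Level $j$ of the Lasserre hierarchy of an explicitly given 0–1 program is defined by an interpretation with $O(j)$ variables [DW16].
- Exact feasibility of explicitly given semidefinite programs is invariant under $\equiv_k$ for some fixed $k$ [AF18].

### 2.2 Local Statistics

A sequence of graphs of bounded degree is *Benjamini–Schramm convergent* if, for every $r$, the distribution of the isomorphism type of the radius-$r$ ball around a uniformly random vertex converges. In the *bounded-degree query model*, an algorithm names a vertex and receives the list of its neighbours. For a simplicial complex, it receives the simplices containing that vertex.

### 2.3 A Coset Complex

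We recall a complex of the kind used in [KO18, DLZ23]. Let $q$ be a power of $p$ and let $m\ge3$. In $\mathrm{SL}_3(\mathbb F_q[T]/(T^m))$, put
$$e_1(\tau)=I+\tau TE_{12},\qquad e_2(\tau)=I+\tau TE_{23},\qquad e_3(\tau)=I+\tau TE_{31},$$
where the $E_{ij}$ are matrix units. Let $U_i=\{e_i(\tau):\tau\in\mathbb F_q\}$, let $\Omega$ be the group generated by $U_1,U_2,U_3$, and let $N=|\Omega|$.

Increasing $m$ by one multiplies $N$ by at most $q^9$. Moreover, $N$ tends to infinity with $m$. Indeed, over $\mathbb F_q[T]$ the matrix $e_1(1)e_2(1)e_3(1)$ has the non-constant trace $3+T^3$, and so has infinite order.

A *line of type $i$* is a coset $gU_i$. The map $\tau\mapsto ge_i(\tau)$ identifies it with $\mathbb F_q$, uniquely up to translation. We write $\ell_i(g)$ for the line of type $i$ through $g$.

A *block* is a left coset of one of the three groups $U_{ij}=\langle U_i,U_j\rangle$. The group $U_{12}$ consists of the $q^3$ matrices $I+xTE_{12}+yTE_{23}+zT^2E_{13}$. Put $w=xy-z$. In these coordinates:

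- on a line of type 1, $x$ varies while $y$ and $z$ are fixed;
- on a line of type 2, $y$ varies while $x$ and $w$ are fixed.

By cyclic symmetry, every block has this description.

Comparing the positions of non-zero entries shows that $U_{ij}\cap U_{ik}=U_i$ for distinct $i,j,k$. Hence the blocks, lines and elements of $\Omega$ are the vertices, edges and triangles of a connected simplicial complex. It has $3N/q^3$ vertices, each lying in $2q^2$ edges and $q^3$ triangles. Each edge lies in $q$ triangles.

The link of a vertex is the $q$-regular bipartite graph joining $(y,z)$ to $(x,w)$ when $z+w=xy$. Two distinct vertices on one side have exactly one common neighbour if their first coordinates differ, and none otherwise. The squared singular values of the biadjacency matrix are therefore $q^2$, $q$ and $0$. So the link has normalized second eigenvalue $\lambda=q^{-1/2}$.

We use two standard facts about expansion.

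- If a pure 2-dimensional complex is connected and all its vertex links have normalized second eigenvalue at most $\lambda<1$, then its 1-skeleton has normalized second eigenvalue at most $\lambda/(1-\lambda)$ [Opp18]. Edges are weighted by the number of triangles containing them, which is constant here.
- In a $d$-regular graph with normalized second eigenvalue at most $\lambda$, where $\lambda\ge0$, a vertex set of density $\sigma$ induces average degree at most $d(\sigma+\lambda)$. We call this the *mixing bound*.

## 3 Main result

**Theorem 1.** *For every prime $p$ there are $\Delta\in\mathbb N$ and $\varepsilon>0$ with the following property. For all sufficiently large $n$, there are bipartite graphs $G_n,H_n$ with $n$ vertices and maximum degree at most $\Delta$ such that*
$$G_n\equiv_{\lfloor\varepsilon n\rfloor}H_n\qquad\text{and}\qquad \operatorname{rk}_p(H_n)-\operatorname{rk}_p(G_n)\ge\varepsilon n .$$

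Both bounds are optimal up to the constant $\varepsilon$. Positive characteristic is essential, since rank over $\mathbb Q$ is definable in FPC [Hol10].

The first group of consequences concerns symmetric algorithms.

**Corollary 2.** *Fix a prime $p$.*

1. *For every $K\ge1$ there is a degree bound such that no FPC-definable function approximates $\operatorname{rk}_p$ within a factor $K$ on all graphs obeying that bound.*
2. *For every FPC-interpretation $\Theta$ of 0–1 programs in graphs there is $c>0$ such that, for large $n$ and all $j\le cn$, the level-$j$ Lasserre relaxations of $\Theta(G_n)$ and $\Theta(H_n)$ have the same value.*
3. *There is a finite-valued language over $\mathbb F_p$, solved exactly by its basic linear programming relaxation, for which $\Omega(n)$ variables are needed to determine the partition function $Z(I)=\sum_h2^{\mathrm{Val}_I(h)}$ within a factor $2^{cn}$, for some $c>0$. Here $h$ ranges over the assignments to an instance $I$ of size $O(n)$.*

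The second group concerns local statistics.

**Corollary 3.** *Fix a prime $p$.*

1. *There is a Benjamini–Schramm convergent sequence of bounded-degree graphs along which $\operatorname{rk}_p(G)/|V(G)|$ does not converge.*
2. *For some degree bound and some $c>0$, estimating $\operatorname{rk}_p$ of an $n$-vertex graph within $cn$, with success probability $2/3$, requires $\Omega(n)$ queries. The same holds for the second Betti number over $\mathbb F_p$ of 2-dimensional simplicial complexes of bounded degree.*

By contrast, rational Betti numbers can be estimated to this accuracy with a constant number of queries [Ele10].

The central step is the following lemma, which concerns a single block. Let $A$ be the space of functions on $\mathbb F_q$ given by polynomials of degree less than $t$.

**Lemma 4.** *There are a power $q$ of $p$, an integer $t$ with $10\sqrt q\le t<q$, and a translation-invariant space $L$ of functions $\mathbb F_q\to\mathbb F_q$ such that:*

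1. *$\sum_{\tau\in\mathbb F_q}f(\tau)f'(\tau)b(\tau)=0$ for all $f,f'\in L$ and $b\in A$;*
2. *the functions on a block whose restrictions to all its lines lie in $L$ form a space of dimension at least $\frac29q^3$.*

What matters about the constant $2/9$ is that it exceeds $1/6$. For comparison, the polynomials of degree less than $q/2$ in both directions give only about $1/8$.

Lemma 4 is proved in Section 4. In Section 5 we deduce the following result, and in Section 6 we use its codes to prove Theorem 1 and the corollaries.

**Theorem 5.** *For every prime $p$ there are a power $q$ of $p$ and an infinite family of LDPC codes over $\mathbb F_q$, of rate at least $1/12$, such that both the codes and their squares have linear minimum distance.*

## 4 The local code

We work with polynomials in $x,y,z$ and keep the abbreviation $w=xy-z$. Let $\operatorname{Exp}_1(f)$ be the set of exponents of $x$ that occur when $f$ is written in $x,y,z$. Let $\operatorname{Exp}_2(f)$ be the set of exponents of $y$ that occur when $f$ is written in $x,y,w$. The restriction of $f$ to a line of type $i$ uses only exponents from $\operatorname{Exp}_i(f)$. Also,
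$$\operatorname{Exp}_i(fg)\subseteq\operatorname{Exp}_i(f)+\operatorname{Exp}_i(g),\qquad \operatorname{Exp}_i(f^p)=p\cdot\operatorname{Exp}_i(f).\tag{1}$$

Let $\mathbb K=\mathbb F_p(x,y,z)$. For a power $Q$ of $p$, let $\mathbb K^Q=\mathbb F_p(x^Q,y^Q,z^Q)$ be its subfield of $Q$-th powers.

### 4.1 Polynomials of Bounded Degree in Two Directions

Over a field $k$ of characteristic $p$, let $P_d$ be the space of polynomials $f$ such that $\operatorname{Exp}_1(f)$ and $\operatorname{Exp}_2(f)$ both lie in $\{0,\dots,d-1\}$. The next proposition is an elementary form of classical facts about the Steinberg module of $\mathrm{SL}_3$ [Ste63]. A corresponding dimension count appears in [DLZ23].

**Proposition 6.** *Let $Q$ be a power of $p$.*

1. *$\dim P_d\ge d^3$ for all $d\ge1$.*
2. *No non-zero element of $P_Q$ lies in the ideal $J=(x^Q,y^Q,z^Q)$.*
3. *For $k=\mathbb F_p$, linearly independent elements of $P_Q$ remain independent over $\mathbb K^Q$.*
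4. *For $k=\mathbb F_Q$, no non-zero element of $P_Q$ vanishes on all of $\mathbb F_Q^3$.*

*Proof.* Grade the polynomial ring by giving $x,y,z$ the degrees $1,-1,0$. Then $w$ has degree $0$, and the part of degree $0$ is $k[xy,z]=k[z,w]$. For $j\ge0$, the parts of degree $j$ and $-j$ are $x^jk[z,w]$ and $y^jk[z,w]$. For non-zero $h\in k[z,w]$,
$$\max\operatorname{Exp}_1(x^jh)=j+\deg_wh,\qquad \max\operatorname{Exp}_2(x^jh)=\deg_zh .$$
The automorphism that exchanges $x$ with $y$ and $z$ with $w$ exchanges $\operatorname{Exp}_1$ and $\operatorname{Exp}_2$. It preserves $J$, because $z^Q+w^Q=x^Qy^Q$.

(1) The space $P_d$ contains $x^jz^cw^e$ whenever $j+e<d$ and $c<d$. It also contains $y^jz^cw^e$ whenever $j\ge1$, $j+c<d$ and $e<d$. These polynomials are independent, and there are $d\binom{d+1}2+d\binom d2=d^3$ of them.

(2) Both $P_Q$ and $J$ are graded. By symmetry, it suffices to consider $x^jh\in P_Q\cap J$ with $j\ge0$ and $h\in k[z,w]$. Suppose $h\ne0$.

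Multiplying by $y^j$ gives $(z+w)^jh\in J$. So every monomial $(xy)^bz^c$ of this polynomial has $b\ge Q$ or $c\ge Q$. The polynomial therefore lies in the ideal $((z+w)^Q,z^Q)=(w^Q,z^Q)$ of $k[z,w]$. Its degree in $w$ is $j+\deg_wh<Q$, so it is divisible by $z^Q$. Then $z^Q$ divides $h$, contradicting $\deg_zh<Q$.

(3) The monomials with all exponents below $Q$ form a basis of $\mathbb K$ over $\mathbb K^Q$. Expand the given polynomials in this basis. The coefficient matrix has entries in $\mathbb F_p[x^Q,y^Q,z^Q]$. By (2), it has full rank after setting $x^Q=y^Q=z^Q=0$. Hence one of its maximal minors is non-zero.

(4) Now give $x,y,z$ the degrees $1,1,2$. Again $w$ is homogeneous, so the top homogeneous part of a non-zero $f\in P_Q$ belongs to $P_Q$. By (2), that part contains a monomial with all exponents below $Q$. The reductions $x^Q\mapsto x$, $y^Q\mapsto y$, $z^Q\mapsto z$ strictly lower the degree of any monomial they change. So this monomial survives in the reduced form of $f$, and $f$ is not the zero function. ∎

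### 4.2 Digits

We first control a single base-$p$ digit of the exponents in both directions at once. Put $[p]=\{0,\dots,p-1\}$.

**Proposition 7.** *There is a set $\mathcal B$ of $p^3$ polynomials over $\mathbb F_p$, independent over $\mathbb K^p$, with labels $d_1(f),d_2(f)\in[p]$ for $f\in\mathcal B$, such that:*

1. *every element of $\operatorname{Exp}_i(f)$ has residue at most $d_i(f)$ modulo $p$;*
2. *for uniformly random $f\in\mathcal B$, each of the two labels is uniform on $[p]$;*
3. *some $f\in\mathcal B$ has both labels equal to $0$.*

*Proof.* The field $\mathbb K$ has dimension $p^3$ over $\mathbb K^p$. For $j\in[p]$, let $F^1_j$ be the $\mathbb K^p$-span of the monomials $x^ay^bz^c$ with $a\le j$ and $b,c\in[p]$. Let $F^2_j$ be the span of the monomials $x^ay^bw^c$ with $b\le j$ and $a,c\in[p]$. These spaces form two flags, and $\dim F^i_j=(j+1)p^2$.

Any two flags in a finite-dimensional vector space admit a common adapted basis, meaning that each member of either flag is spanned by a subset of it. Take such a basis $\mathcal B$, and clear denominators by multiplying by $p$-th powers. Let $d_i(f)$ be the least $j$ with $f\in F^i_j$.

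Property (1) follows from the uniqueness of expansions in the two monomial bases. Property (2) follows from the dimensions. Finally, $F^1_0\cap F^2_0$ contains $1$ and is spanned by a subset of $\mathcal B$, which gives (3). ∎

The two labels may be negatively correlated. We remove the effect of this by combining many digits with iterated majority, a standard noise-sensitive function [BKS99].

The *complement* of $d\in[p]^r$ is the string $(p-1-d_j)_j$. Call $\mathcal D\subseteq[p]^r$ *admissible* if it is closed under decreasing coordinates and never contains both a string and its complement.

**Proposition 8.** *There are $r$ and an admissible $\mathcal D\subseteq[p]^r$ such that, for independent uniform $f_1,\dots,f_r\in\mathcal B$,*
$$\Pr\big[(d_1(f_j))_j\in\mathcal D\ \text{ and }\ (d_2(f_j))_j\in\mathcal D\big]\ge0.24 .$$

*Proof.* Let $\mathcal D_0\subseteq[p]^k$ consist of the strings whose value in base $p$ is less than $(p^k-1)/2$. Let $\mathcal D_{h+1}$ consist of the concatenations of three strings of length $3^hk$, at least two of which lie in $\mathcal D_h$. Each $\mathcal D_h$ is admissible, by induction, since two majorities among three positions intersect.

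Give a string of length $k$ the sign $+1$ if it lies in $\mathcal D_0$, and $-1$ if its complement does. For odd $p$ one string remains, and we toss a fresh fair coin whenever it occurs.

The two label strings of $k$ random elements of $\mathcal B$ thus receive unbiased signs. Both signs are $+1$ if both leading digits are $0$. This has probability at least $p^{-3}$, so the correlation of the signs is at least $\rho_0=4p^{-3}-1$. Note that $\rho_0\in(-1,0)$ does not depend on $k$.

The majority of three signs is $(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3)/2$. Applied to three independent pairs of unbiased signs with correlation $\rho$, it gives a pair of unbiased signs with correlation
$$\psi(\rho)=(3\rho+\rho^3)/4 .$$
The function $\psi$ is increasing, and its iterates at $\rho_0$ tend to $0$. Choose $h$ so that the $h$-th iterate is at least $-0.02$. After $h$ rounds of majority, both signs are then $+1$ with probability at least $0.245$.

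Now choose $k$ with $2\cdot3^hp^{-k}\le0.005$. This bounds the probability that any coin is tossed. When none is, a final sign is $+1$ exactly when its string lies in $\mathcal D_h$. Take $r=3^hk$ and $\mathcal D=\mathcal D_h$. ∎

### 4.3 The Construction

We place the $r$ selected digits far apart in the exponent. Proposition 6 lets us fill the gaps between them at almost no loss of dimension, and without creating carries.

*Proof of Lemma 4.* Fix $\mathcal B$, $r$ and $\mathcal D$ as above. Let $d_*$ be the largest element of any set $\operatorname{Exp}_i(f)$ with $f\in\mathcal B$. Choose a power $Q$ of $p$ so large that $e=Q/p-d_*$ is a positive integer and $(pe/Q)^{3r}\ge0.99$. Then choose a power $R\ge100$ of $p$ so large that
$$q=RQ^r\qquad\text{and}\qquad t=\lceil R/100\rceil$$
satisfy $t\ge10\sqrt q$. Note that $t\le R/50$.

Let $E$ be the set of integers
$$a=a_0+R\sum_{j=1}^ra_jQ^{j-1},\qquad 0\le a_0<R-t,\quad 0\le a_j<Q,\quad (a_j\bmod p)_{j=1}^r\in\mathcal D .$$
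Let $L$ be the span of the functions $\tau^a$ with $a\in E$. The set $E$ is closed under decreasing base-$p$ digits. By Lucas's theorem on binomial coefficients, $L$ is therefore translation-invariant.

*Orthogonality.* The sum $\sum_\tau\tau^M$ is zero unless $M$ is a positive multiple of $q-1$. Let $M=a+a'+b$, with $a,a'\in E$ and $0\le b<t$. Since $a,a'\le q-t-1$, we have $M<2(q-1)$. It remains to exclude $M=q-1$.

In that case $a_0+a_0'+b\equiv-1\pmod R$. This sum is less than $2R-1$, so it equals $R-1$ and produces no carry. Successively for $j=1,\dots,r$, we then have $a_j+a_j'\equiv-1\pmod Q$, and hence $a_j+a'_j=Q-1$. So the strings $(a_j\bmod p)_j$ and $(a'_j\bmod p)_j$ are complementary. This contradicts admissibility, and proves (1).

*Dimension.* Fix bases of $P_{R-t}$ and $P_e$ over $\mathbb F_p$. Consider the polynomials
$$F=g_0\prod_{j=1}^r\big(f_j\,g_j^{\,p}\big)^{RQ^{j-1}},\tag{2}$$
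where $g_0$ is in the first basis, $g_1,\dots,g_r$ are in the second, and $f_1,\dots,f_r\in\mathcal B$ have both their label strings in $\mathcal D$.

By (1), every element of $\operatorname{Exp}_i(f_jg_j^p)$ is at most $d_*+p(e-1)<Q$, and has residue at most $d_i(f_j)$ modulo $p$. It follows that $\operatorname{Exp}_i(F)\subseteq E$ for $i=1,2$. So $F\in P_q$, and the restriction of $F$ to each line of the block lies in $L$.

Next, suppose that one family is independent over $\mathbb K^{Q_1}$ and another over $\mathbb K^{Q_2}$. By the tower law, the products $uv^{Q_1}$, with $u$ in the first family and $v$ in the second, are independent over $\mathbb K^{Q_1Q_2}$. By Propositions 6(3) and 7, the choices for $g_0$, $f_j$ and $g_j$ are independent over $\mathbb K^R$, $\mathbb K^p$ and $\mathbb K^{Q/p}$ respectively. Repeated use of the tower law shows that the polynomials (2) are independent over $\mathbb F_p$, and hence over $\mathbb F_q$. By Proposition 6(4), they are independent as functions on the block.

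By Propositions 6(1) and 8, their number is at least
$$(R-t)^3\cdot e^{3r}\cdot0.24\,p^{3r}\ \ge\ 0.98^3\cdot0.99\cdot0.24\,q^3\ >\ \tfrac29q^3 .$$
This proves (2). ∎

## 5 The global code

From now on $q$, $t$ and $L$ are fixed as in Lemma 4, and only $N=|\Omega|$ grows. Since $L$ and $A$ are translation-invariant, they define spaces $L_\ell$ and $A_\ell$ of functions on each line $\ell$. Put
$$V_i=\{c\in\mathbb F_q^\Omega: c|_\ell\in L_\ell\text{ for every line $\ell$ of type }i\},\qquad \mathcal C=V_1\cap V_2\cap V_3 .$$

**Lemma 9.** $\dim\mathcal C\ge N/12$.

*Proof.* Let $W_1=V_2\cap V_3$, $W_2=V_1\cap V_3$ and $W_3=V_1\cap V_2$. Each is a direct sum over the blocks of one type, so $\dim W_i\ge2N/9$ by Lemma 4(2).

Lemma 4(1) with $b=1$ shows that each $V_i$ is orthogonal to itself. Any two of the spaces $W_j$ lie in a common $V_i$. Hence $W=W_1+W_2+W_3$ is orthogonal to itself, and $\dim W\le N/2$.

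On the other hand, $W_1\cap W_2=\mathcal C$ and $(W_1+W_2)\cap W_3\subseteq V_3\cap W_3=\mathcal C$. Therefore
$$\frac N2\ \ge\ \dim W\ \ge\ 3\cdot\frac{2N}9-2\dim\mathcal C ,$$
which gives the claim. ∎

Call a line *light* for a set $S\subseteq\Omega$ if it contains at least one and at most $t$ elements of $S$. Put
$$s=\frac{tN}{8q^4},\qquad \kappa=\frac1{2q^3}.$$

**Lemma 10.** *Every $S\subseteq\Omega$ with $|S|\le2s$ has at least $\kappa|S|$ light lines.*

*Proof.* Assume $S\neq\emptyset$, and put $\eta=t/q$. Then $\lambda=q^{-1/2}\le\eta/10$. Let $Z$ be the set of blocks that meet $S$, so that $3|S|/q^3\le|Z|\le3|S|$. Let $Z_0\subseteq Z$ consist of those blocks that contain no light line.

In the link of a block in $Z_0$, the lines that meet $S$ induce a subgraph of minimum degree greater than $\eta q$. By the mixing bound, they form a fraction at least $\eta-\lambda\ge0.9\eta$ of the lines of the block. Each of them is an edge of the 1-skeleton leading to another member of $Z$.

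The 1-skeleton has normalized second eigenvalue at most $\lambda/(1-\lambda)\le0.2\eta$. The density of $Z$ in it is at most $q^3|S|/N\le0.25\eta$. Applying the mixing bound to $Z$ gives
$$0.9\eta\cdot|Z_0|/|Z|\ \le\ 0.45\eta .$$
So at least half of the blocks in $Z$ contain a light line. Each line lies in two blocks, so there are at least $|Z|/4\ge\kappa|S|$ light lines. ∎

For $y\in\mathbb F_q^\Omega$, let $\partial y$ be the set of lines $\ell$ such that $y|_\ell$ is not orthogonal to $A_\ell$. Polynomials of degree less than $t$ take arbitrary values on any $t$ points. So every line that is light for the support of $y$ belongs to $\partial y$, and
$$|y|\le2s\quad\Longrightarrow\quad|\partial y|\ge\kappa|y| .\tag{3}$$

*Proof of Theorem 5.* The code $\mathcal C$ is defined by checks of weight at most $q$, with at most $3q$ checks at each coordinate. Its rate is at least $1/12$ by Lemma 9. By Lemma 4(1), every word $y$ in its square has $\partial y=\emptyset$. By (3), such a word is zero or has weight greater than $2s=\Omega(N)$. The same bound holds for $\mathcal C$, since $c$ and $cc$ have the same support. ∎

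## 6 Counting width lower bounds

For $a\in\mathbb F_q^\Omega$, consider the bilinear form on $\mathcal C$ given by
$$B_a(c,c')=\sum_{g\in\Omega}a_gc_gc'_g .$$
We show that $B_a$ can have full rank, and that a sparse linear system measures this rank while hiding $a$ from counting logic. Hiding a multiplier by means of the square of a code is an idea familiar from packed secret sharing [FY92].

**Proposition 11.** *Let $D=\dim\mathcal C$. Some $a$ has $\operatorname{rank}B_a=D$. For uniformly random $a$, we have $\operatorname{rank}B_a\ge D/2$ with probability at least $1-2/q$.*

*Proof.* Take a basis of $\mathcal C$ in reduced echelon form, with pivot coordinates $g_1,\dots,g_D$, and fix $a$ outside the pivots. The matrix of $B_a$ is then $\operatorname{diag}(a_{g_1},\dots,a_{g_D})$ plus a fixed matrix. Let $M_j$ be its leading $j\times j$ submatrix.

Given $a_{g_1},\dots,a_{g_{j-1}}$, at most one value of $a_{g_j}$ gives $\operatorname{rank}M_j=\operatorname{rank}M_{j-1}$. Indeed, equality requires the last column of $M_j$ to lie in the span of the others. It also requires deletion of the last coordinate to be injective on that span. These conditions determine the corner entry.

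Avoiding this value at every step gives rank $D$. For random $a$, the expected nullity is at most $D/q$, and Markov's inequality gives the second claim. ∎

### 6.1 The Graphs

We define a homogeneous linear system $\mathcal S(a)$ over $\mathbb F_q$, following the pattern of the constructions in [CFI92, ABD09]. Its unknowns are $c_g$ and $u_{g,i,\beta}$, for $g\in\Omega$, $i\in\{1,2,3\}$ and $\beta\in\mathbb F_q$. Its equations are as follows.

- **(E1)** For each line $\ell$ and each $h$ in a fixed basis of $L_\ell^\perp$: $\ \sum_{g\in\ell}h(g)\,c_g=0$.
- **(E2)** For all $g$, $i$ and ordered pairs $\beta\ne\beta'$: $\ u_{g,i,\beta}-u_{g,i,\beta'}-(\beta-\beta')c_g=0$.
- **(E3)** For each line $\ell$ of type $i$, each $b\in A_\ell$ and each $h$ in a fixed basis of $L_\ell$: $\ \sum_{g\in\ell}h(g)\,u_{g,i,b(g)}=0$.
- **(E4)** For all $g$ and all triples with $\beta_1+\beta_2+\beta_3=a_g$: $\ u_{g,1,\beta_1}+u_{g,2,\beta_2}+u_{g,3,\beta_3}=0$.

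There are $\Theta(N)$ unknowns and equations. Each equation involves boundedly many unknowns, and each unknown occurs in boundedly many equations.

**Lemma 12.** *The rank of $\mathcal S(a)$ exceeds the rank of $\mathcal S(0)$ by exactly $\operatorname{rank}B_a$.*

*Proof.* The equations (E1) say that $c\in\mathcal C$. The equations (E2) say that $u_{g,i,\beta}=u_i(g)+\beta c_g$ for some $u_1,u_2,u_3\in\mathbb F_q^\Omega$.

Substitute this into (E3). The term $\sum_g h(g)b(g)c_g$ vanishes by Lemma 4(1), so (E3) says that $u_i\in V_i^\perp$. Finally, (E4) says that $u_1+u_2+u_3+ac=0$.

Since $V_1^\perp+V_2^\perp+V_3^\perp=\mathcal C^\perp$, a word $c\in\mathcal C$ extends to a solution exactly when $ac\in\mathcal C^\perp$. Such words form a space of dimension $D-\operatorname{rank}B_a$. The solutions with $c=0$ form a space that does not depend on $a$. The claim follows. ∎

Fix a basis of $\mathbb F_q$ over $\mathbb F_p$, and replace every coefficient of $\mathcal S(a)$ by the matrix of multiplication by it. This gives a matrix $M(a)$ over $\mathbb F_p$, whose rank is $\log_pq$ times that of $\mathcal S(a)$.

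The graph $X(a)$ has a vertex for each row and each column of $M(a)$. For an entry $\mu\in\{1,\dots,p-1\}$, we join its row to its column by $\mu$ paths, each with four new interior vertices. The graph is bipartite and has bounded degree. Its number of vertices is $\Theta(N)$. Neither this number nor the number $\pi$ of paths depends on $a$.

The adjacency matrix of a path on four vertices is invertible. Its inverse has $0$ in positions $(1,1)$ and $(4,4)$, and $-1$ in positions $(1,4)$ and $(4,1)$. So eliminating the interior of a path by a Schur complement adds $1$ to the two entries that join its ends. Eliminating all the paths gives $\operatorname{rk}_p(X(a))=4\pi+2\operatorname{rank}M(a)$. By Lemma 12,
$$\operatorname{rk}_p(X(a))-\operatorname{rk}_p(X(0))=2\log_pq\cdot\operatorname{rank}B_a .\tag{4}$$

### 6.2 Duplicator's Strategy

An *assignment* on a set $\Lambda$ of lines is a family $b=(b_\ell)_{\ell\in\Lambda}$ with $b_\ell\in A_\ell$. Define the linear forms
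$$\varphi_g(b)=\sum_{i=1}^3b_{\ell_i(g)}(g),\qquad \varphi_y=\sum_{g}y_g\varphi_g\quad\text{for }y\in\mathbb F_q^\Omega .$$
The form $\varphi_y$ depends on $b_\ell$ exactly when $\ell\in\partial y$. Duplicator plays by partial solutions to the equations $\varphi_g(b)=a_g$. These come from (3), by the usual passage from expansion to local consistency [BW01, Sch08].

**Lemma 13.** *For every $a$, we have $X(0)\equiv_kX(a)$ whenever $1\le k\le\kappa s/3$.*

*Proof.* For a set $\Lambda$ of at most $\kappa s$ lines, let
$$Y_\Lambda=\{y:|y|\le s,\ \partial y\subseteq\Lambda\}.$$
This is a subspace. Indeed, the sum of two members has weight at most $2s$ and boundary inside $\Lambda$, so by (3) it has weight at most $s$.

Call an assignment $b$ on $\Lambda$ *consistent* if $\varphi_y(b)=\langle y,a\rangle$ for all $y\in Y_\Lambda$. The empty assignment is consistent, because $Y_\emptyset=\{0\}$. Restrictions of consistent assignments are consistent.

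A consistent assignment on $\Lambda$ also extends consistently to any $\Lambda'\supseteq\Lambda$ of size at most $\kappa s$. To see this, regard the equations indexed by $Y_{\Lambda'}$ as a system in the new values. This system is closed under linear combinations. It is therefore solvable provided that its equations involving no new value hold. Those are exactly the equations indexed by $Y_\Lambda$.

Next, give each vertex of the two graphs a *home* in $\Omega$.

- Vertices that come from $c_g$, from $u_{g,i,\beta}$, or from equations (E2) and (E4) at $g$, have home $g$.
- Vertices that come from equations (E1) and (E3) on $\ell$ have as their home a fixed element of $\ell$.
- The interior vertices of a path have the home of its column.

An assignment $b$ defines a *shift* of the unknowns and equations, wherever the values it needs are defined. The shift fixes $c_g$ and the equations (E1). It adds $b_{\ell_i(g)}(g)$ to each index $\beta$ belonging to the pair $(g,i)$, in the unknowns and in (E2) and (E4). It adds $b_\ell$ to the index in $A_\ell$ of each equation (E3) on $\ell$.

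Shifts preserve coefficients. If $\varphi_g(b)=a_g$, the shift takes the equations (E4) of $\mathcal S(0)$ at $g$ onto those of $\mathcal S(a)$. It thus acts on rows, columns and the paths between them.

Suppose that $b$ is consistent and is defined on the three lines through $g$. Then $\varphi_g(b)=a_g$, since $s\ge1$. So the shift gives a bijection between the vertices with home $g$ in $X(0)$ and those in $X(a)$. This bijection depends only on the values of $b$ on those three lines. Taken over all such $g$ together, the bijections form an isomorphism of induced subgraphs.

Duplicator maintains a consistent assignment on the lines through the homes of the pebbled vertices, whose shift matches the pebbled pairs. When Spoiler lifts a pair, she restricts the assignment to the lines still needed. For each $g\in\Omega$ separately, she extends it consistently to the lines through $g$, and maps the vertices with home $g$ by the resulting shift. This defines a bijection between the vertex sets. Once Spoiler has chosen a vertex, she keeps the extension used for its home. At most $3k\le\kappa s$ lines are ever involved, so she can continue forever. ∎

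*Proof of Theorem 1.* Choose $a$ with $\operatorname{rank}B_a=\dim\mathcal C$. By Lemma 9 and (4), the rank of $X(a)$ exceeds that of $X(0)$ by at least $N/6$. By Lemma 13, the two graphs are equivalent for $\Omega(N)$ variables.

Consecutive values of $N$ differ by a bounded factor. So for every large $n$ we may choose $N=\Theta(n)$ such that the graphs have at most $n$ vertices. Adding the same number of isolated vertices to both gives $G_n$ and $H_n$. ∎

### 6.3 Consequences

*Proof of Corollary 2.* (1) The $j$-th categorical power of a graph is given by a first-order interpretation. Its adjacency matrix is the $j$-th Kronecker power of the original one. The $j$-th powers of $G_n$ and $H_n$ therefore have degree at most $\Delta^j$, are equivalent for an unbounded number of variables, and have ranks in ratio at least $(1+\varepsilon)^j$. Choose $j$ so that this ratio exceeds $K^2$.

(2) Compose $\Theta$ with the interpretation of level $j$, and add the constraint that the objective is at least a given rational number. If $j\le cn$ and $c$ is small enough, the facts in Section 2.1 show that the two resulting programs are both feasible or both infeasible. This holds for every threshold, so the values agree.

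(3) Take the language consisting of the indicator functions of the equations $x_1+\dots+x_d=0$ over $\mathbb F_p$, for $1\le d\le\Delta$. The zero assignment satisfies every constraint, so the basic relaxation is exact.

For a graph $G$, let $I_G$ have a variable for each vertex. For each non-isolated vertex and each ordering of its neighbours, include the constraint that their values sum to zero, with a fixed weight $\omega$. This is an interpretation of linear size.

Let $\omega_G$ be the total weight. Grouping the assignments by their image under the adjacency matrix gives
$$p^{\,n-\operatorname{rk}_p(G)}\ \le\ 2^{-\omega_G}Z(I_G)\ \le\ p^{\,n-\operatorname{rk}_p(G)}\,(1+p2^{-\omega})^n .$$
The graphs $G_n$ and $H_n$ have the same degree sequence, and so the same total weight. For a sufficiently large constant $\omega$, we obtain $Z(I_{G_n})/Z(I_{H_n})\ge2^{\Omega(n)}$. ∎

*Proof of Corollary 3.* (1) In graphs of maximum degree $\Delta$, the number of vertices with a given radius-$r$ ball can be expressed with a number of variables that depends only on $\Delta$ and $r$. So for each $r$, the graphs $G_n$ and $H_n$ eventually have identical ball statistics. By compactness, pass to a subsequence along which $G_n$ converges, and alternate between $G_n$ and $H_n$. The resulting sequence converges, and its normalized rank does not.

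(2) Consider two distributions on $a$. In the first, $a$ is uniform. In the second, $a_g=\varphi_g(b)$ for a uniform assignment $b$ on all lines.

Under the second distribution $B_a=0$, by Lemma 4(1). Under the first, $\operatorname{rank}B_a\ge N/24$ with probability at least $0.98$, by Proposition 11 and because $q>100$. By (4), a sufficiently accurate estimate of $\operatorname{rk}_p(X(a))$ therefore distinguishes the distributions with positive advantage.

By (3), any set of at most $2s$ of the forms $\varphi_g$ is linearly independent. So the two distributions agree on any set of at most $2s$ coordinates. Name the equations (E4) by $(g,\beta_1,\beta_2)$, and name each path by its position within its row. The vertex set of $X(a)$ is then independent of $a$, and each query depends on at most one coordinate of $a$. An algorithm that makes at most $2s$ queries thus behaves identically under the two distributions. Hence $\Omega(N)$ queries are needed.

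For Betti numbers, take a triangulated circle for each column of $M(a)$. For each row, take an oriented sphere with holes, triangulated finely but with bounded size. For an entry $\mu$, glue $\mu$ of its boundary circles to the circle of that column, respecting orientations. The result is a complex of bounded degree and size $\Theta(N)$.

A 2-cycle over $\mathbb F_p$ has a constant coefficient on each of these surfaces, so the second homology group is the left kernel of $M(a)$. Each query depends on boundedly many coordinates of $a$, and the same argument applies. ∎

## 7 Conclusion

Over every prime field, the rank of a sparse matrix cannot be approximated by symmetric or by local methods, although Gaussian elimination computes it exactly. The symmetry barrier to approximation suggested in [DW16] therefore exists for a natural problem, and persists under a constant fraction of noise. The characteristic enters through the Frobenius map, which supplies many almost independent digits on which a noise-sensitive function can act.

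Several questions remain. Our degree bound and field size are very large constants, and we have not tried to reduce them. Our graphs contain many short cycles, so the proof does not decide whether rank modulo $p$ is local on graphs of growing girth. Nor have we presented $G_n$ and $H_n$ as sofic approximations of a single group, as a counterexample to the sofic Lück approximation conjecture in positive characteristic would require. Theorem 1 does show that a proof of that conjecture cannot apply to all bounded-degree graph limits.
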